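\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\Gap{\mathrm{Gap}}

\begin{document}

\title{Non-Uniform $(k,d)$-Choice Balls-into-Bins:\\ Iterated-Logarithm Gaps in the Heavily Loaded Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(k,d)$-choice model, balls arrive $k$ at a time and are placed irrevocably at $k$ out of $d$ random probes into $n$ bins. We ask how small the gap between the maximum and the average load can be, for fixed $k<d$, if we may choose the placement rule and one fixed distribution for the probes. For $k=1$ and $n$ balls, V\"ocking proved that a gap of order $\ln\ln n$ is unavoidable. We show that this barrier disappears under heavy load.

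For $k=1$, the optimal long-run gap is $\Theta(\ln^{(d)}n/\ln^{(d+1)}n)$, where $\ln^{(d)}$ is the $d$-times iterated logarithm. For general $k$ it is $(\ln^{(q)}n)^{\Theta(1)}$, where $q=\lfloor\frac{d}{k+1}\rfloor+\lfloor\frac{d+1}{k+1}\rfloor$. We determine it up to a constant factor for independent probes, and also for correlated probes unless $k\ge2$ and $k+1$ divides $d+2$. The upper bounds hold for every number $m\ge n\ln^6n$ of balls, under a greedy rule that knows the current average load. The lower bounds hold at almost all times, even for rules that see the whole history.

If $m\ge n\ln^{40}n$ is known in advance, there is a sharp transition. The optimal gap is $\Theta(\ln\ln n)$ for $d<2k$, whereas maximum load $\lceil m/n+1/\ln n\rceil$ is attainable for $d\ge2k$.
\end{abstract}

\section{Introduction}
Suppose that $m$ balls are allocated to $n$ bins, and call the difference between the maximum load and $m/n$ the \emph{gap}. If each ball goes to a uniformly random bin and $m\ge n\ln n$, the gap is of order $\sqrt{(m/n)\ln n}$ with high probability (w.h.p.) \cite{RS98}. Azar et al.~\cite{ABKU} proved that taking the least loaded of $d\ge2$ uniform probes gives a gap of $\ln\ln n/\ln d+O(1)$ for $m=n$. V\"ocking~\cite{V03} split the bins into $d$ equal groups, probed one bin in each, and broke ties asymmetrically. His Always-Go-Left algorithm has gap $\ln\ln n/(d\ln\phi_d)+O(1)$, where $1.61<\phi_d<2$. He also proved that for $m=n$ no probe distribution and no placement rule does better, up to an additive constant. Berenbrink et al.~\cite{BCSV} extended both upper bounds to every $m$; see also \cite{TW14}.

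Park~\cite{Park} introduced the $(k,d)$-choice process, in which $k$ balls share $d$ uniform probes and take the $k$ least loaded. The aim there is the best tradeoff between load and message cost for \emph{non-adaptive} allocation. That paper bounds the maximum load for $m=n$. Under heavy load it bounds the gap when $d\ge2k$, and these bounds are again of order $\ln\ln n$ for fixed $k$ and $d$.

These results leave a basic question. What is the best gap that $d$ non-adaptive probes per $k$ balls can give when $m\gg n$? In particular, is V\"ocking's algorithm still optimal? To our knowledge, no gap of order $o(\ln\ln n)$ was known for any fixed $k$ and $d$.

We show that the answer is an iterated logarithm, and we find the number of iterations for all $k<d$. The reason is as follows. A gap of $g$ leaves $gn$ empty slots below the maximum load. Under heavy load a constant fraction of these slots can be kept in a small set of bins, each of which then lies far below the average. If this set receives some of the probes, it can absorb the rare rounds that the other bins cannot. Its own rare failures can be absorbed by a smaller and deeper set, and so on. For $m=n$ no bin can lie far below the average, so this does not conflict with V\"ocking's lower bound.

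A constant gap was known in stronger models. One can let a ball probe until it finds a suitable bin \cite{BKSS13,LPY19}, allocate offline \cite{SEK03,CRS03}, or move balls after placing them \cite{BKSS26}. Our schemes do none of these. Wieder~\cite{W07} studied non-uniform probes under heavy load as an obstacle for the greedy rule; here they are a resource.

Several ingredients have earlier sources. One probe per group comes from \cite{V03}, and small overflow tables are standard in hashing \cite{BK90,Iceberg}. Bansal and Kuszmaul~\cite{BK22} base placements on the space left below a cap. Our potential function is a variant of the exponential potential of Peres et al.~\cite{PTW15}, and we control its fluctuations with a second exponent, as Los and Sauerwald~\cite{LS22} do. Our scheme for known $m$ levels bins with conservative thresholds, as in \cite{LPY19}. Our lower bound develops the phase-by-phase arguments of \cite{ABKU,V03}. The distinction between a known time and a typical time appears, for thinning, in \cite{FGL24}.

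The remainder of this section gives the results and their interpretation. Section~\ref{sec:model} defines the model, and Section~\ref{sec:key} states three key lemmas. Sections~\ref{sec:up} and~\ref{sec:lo} prove the upper and lower bounds. Section~\ref{sec:lemmas} contains the deferred proofs, and Section~\ref{sec:con} lists open problems.

\subsection{Main Results}
The integers $1\le k<d$ are fixed, $n\to\infty$, and $m$ is a multiple of $k$. A \emph{$(k,d)$-scheme} draws the $d$ probes of every round from one fixed distribution and puts one ball at each of $k$ of them. Our main algorithm is the following.

\begin{framed}
\noindent{\bf The headroom process with parameter $g$:}\\
Split the bins into groups $V_1,\dots,V_d$ of sizes $n_1,\dots,n_d$. In each round, probe one uniformly random bin of each group, independently. Place the balls at the $k$ probes with the largest values of
\[
(\text{size of the group})\times(\text{current average load}+g-\text{load of the bin}),
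\]
breaking ties arbitrarily.
\end{framed}

Let $\ell_0=n$ and $\ell_{j+1}=\ln\ell_j$. Call $(k,d)$ \emph{special} if $k=1$ or $k+1$ divides $d+2$. Put
\[
q=\Big\lfloor\frac{d}{k+1}\Big\rfloor+\Big\lfloor\frac{d+1}{k+1}\Big\rfloor,
\qquad
G=\begin{cases}\ell_q/\ell_{q+1}&\text{if $(k,d)$ is special,}\\ \ell_q&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:1}
Fix $1\le k<d$.
\begin{enumerate}[(i)]
\item There is a headroom process with at most $d$ groups, depending only on $n,k,d$, with the following property. For every $m\ge n\ln^6n$, the gap after $m$ balls is $O(G)$ with probability at least $1-n^{-1/2}$.
\item Let $W\ge n\ln n$, and take any $(k,d)$-scheme with independent probes. With probability $1-o(1)$, the gap is $\Omega(G)$ after all but $o(W)$ of the first $W$ rounds.
\item Statement (ii) also holds for arbitrarily correlated probes, unless $k\ge2$ and $k+1$ divides $d+2$. In that case it holds with $\sqrt{\ell_q}$ in place of $G$.
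\end{enumerate}
\end{theorem}

For $k=1$ we have $q=d$, and there is no exceptional case.

\begin{corollary}
For fixed $d\ge2$, the optimal long-run gap with $d$ non-adaptive probes per ball, in the sense of Theorem~\ref{thm:1}, is $\Theta(\ell_d/\ell_{d+1})$.
\end{corollary}

Two probes already give $\Theta(\ln\ln n/\ln\ln\ln n)$, which is asymptotically less than the gap of Always-Go-Left with any fixed number of probes. Each further probe adds one more iteration of the logarithm. When $k$ balls share their probes, every $k+1$ further probes add two.

Theorem~\ref{thm:1} allows a smaller gap at exceptional times. The next result says when this can be arranged.

\begin{theorem}\label{thm:2}
Fix $1\le k<d$, and let $m\ge n\ln^{40}n$ be known to the scheme.
\begin{enumerate}[(i)]
\item If $d\ge2k$, some $(k,d)$-scheme with independent probes has maximum load at most $\lceil m/n+1/\ln n\rceil$ after $m$ balls, with probability $1-n^{-\omega(1)}$.
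\item If $d<2k$, every $(k,d)$-scheme has gap $\Omega(\ln\ln n)$ after $m$ balls, with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (ii) is tight by Theorem~\ref{thm:1}(i). The bound in (i) is always at most $\lceil m/n\rceil+1$. It equals the trivial optimum $\lceil m/n\rceil$ for all but an $O(1/\ln n)$ fraction of the values of $m$. Thus two non-adaptive choices per ball usually suffice for an exactly optimal maximum load, online and without moving a ball.

\subsection{Small Values of $k$ and $d$}
Table~\ref{tab} lists $G$ for small parameters. Note that $(1,2)$, $(2,4)$ and $(3,6)$ give the same value, while $(2,6)$ does much better than $(1,3)$ at the same message cost per ball.

\begin{table}[ht]
\centering
\caption{The order of the optimal long-run gap. Starred entries are proved optimal only among schemes with independent probes.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|c|}
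\hline
&$d=2$&$d=3$&$d=4$&$d=5$&$d=6$&$d=7$&$d=8$\\
\hline
$k=1$&$\ell_2/\ell_3$&$\ell_3/\ell_4$&$\ell_4/\ell_5$&$\ell_5/\ell_6$&$\ell_6/\ell_7$&$\ell_7/\ell_8$&$\ell_8/\ell_9$\\
$k=2$&--&$\ell_2$&$(\ell_2/\ell_3)^*$&$\ell_3$&$\ell_4$&$(\ell_4/\ell_5)^*$&$\ell_5$\\
$k=3$&--&--&$\ell_2$&$\ell_2$&$(\ell_2/\ell_3)^*$&$\ell_3$&$\ell_4$\\
\hline
\end{tabular}
\end{table}

\subsection{Applications}
The model fits the storage application of \cite{Park}, where a file is cut into $k$ chunks. Since the probe distribution never changes, the $d$ candidate servers can be computed by hashing the file name. A search then costs $d$ messages and needs no directory, which is not true of round-robin placement. Theorem~\ref{thm:1} describes the imbalance of a growing store. Theorem~\ref{thm:2} describes how tightly servers of a given capacity can be filled.

There are two costs. An insertion needs to know the number of files stored so far. Also, some servers are probed more often than the average, by a factor of at most $\ln n$ in Theorem~\ref{thm:1} and $\ln^{12}n$ in Theorem~\ref{thm:2}. Some unbounded factor is necessary (Section~\ref{sec:lo1}). The results are asymptotic, and we make no claim about practical values of $n$.

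\section{Model, Notations, and Definitions}\label{sec:model}
\subsection{The Model and Notations}
A $(k,d)$-scheme consists of a probability distribution $\mu$ on $[n]^d$ and a placement rule. The bins start empty. In each round a \emph{probe vector} $\omega=(\omega_1,\dots,\omega_d)$ is drawn from $\mu$, independently of the past. The rule selects $k$ of the $d$ positions, and bin $\omega_j$ receives one ball for each selected position $j$. So, as in \cite{Park}, a bin gets at most as many balls as probes. The rule may use $\omega$, the whole history, and random coins. The scheme has \emph{independent probes} if $\mu$ is a product measure.

\begin{itemize}
\item $x_v(t)$ is the load of bin $v$ after $t$ rounds, and $\Gap(t)=\max_vx_v(t)-kt/n$.
\item $\rho_v=n\sum_j\mu(\omega_j=v)$ is the \emph{rate} of bin $v$. Note that $\sum_v\rho_v=dn$.
\item $\delta_j=n_j/n$ is the relative size of group $V_j$ in the headroom process.
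\item $s_v(t)=\delta_j\,(x_v(t)-kt/n-g)$ is the \emph{score} of a bin $v\in V_j$. The headroom process selects the $k$ probes of smallest score.
\item $\exp^{(j)}$ is the $j$-times iterated exponential, and $z_+=\max\{z,0\}$.
\end{itemize}

Implicit constants depend only on $k$ and $d$. All $o(\cdot)$ terms are uniform in the scheme and in the number of rounds, and $n$ is assumed large. Besides Chernoff bounds we use McDiarmid's inequality \cite{McD}. It says that if a function $f$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\Pr(|f-\E f|\ge u)\le2e^{-2u^2/(Nc^2)}$.

\subsection{Definitions}
\begin{definition}
A group is \emph{$(\theta,\beta)$-thin} on an interval of rounds if, after each round of the interval, at most a fraction $\beta$ of its bins have score at least $\theta$.
\end{definition}

\begin{definition}
A bin is \emph{$R$-heavy} if its rate exceeds $R$, and \emph{$R$-light} otherwise. At most $dn/R$ bins are $R$-heavy.
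\end{definition}

\begin{definition}\label{def:head}
Given a round $t_0$ and an integer $L$, the \emph{headroom} of bin $v$ is $H(v)=L-x_v(t_0)$. An \emph{overflow} occurs when some load exceeds $L$. A probe vector is \emph{sorted} by renumbering its positions so that $H(\omega_1)\le\dots\le H(\omega_d)$, with ties kept in their original order.
\end{definition}

Given the history up to $t_0$, the later sorted vectors are still independent and identically distributed. We write $\mu$ for their law as well.

\section{Key Properties}\label{sec:key}
\subsection{Properties of the Headroom Process}
The first lemma says that most bins of the larger groups have very negative scores.

\begin{lemma}\label{lem:pot}
There is a constant $c_0\in(0,1/2)$ such that the following holds. Let $g\ge1$, $k<b\le d$ and $\lambda>0$ satisfy
\[
k\delta_j\le1-2\lambda\ \ (j\le d),\qquad k\delta_j\ge\lambda\ \ (j\le b),\qquad\sum_{j>b}\delta_j\le c_0\lambda .
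\]
Put $\alpha=c_0\lambda$. For every $t\ge16dgn/\lambda$, with probability $1-O(e^g/n)$,
\[
\sum_{j\le b}\frac1{n_j}\sum_{v\in V_j}e^{\alpha s_v(t)}\le10d\,e^{-\alpha g/d}.
\]
\end{lemma}

The second says that any $k$ thin groups protect every other group. Let $\Lambda=\lceil n\ln^4n\rceil$.

\begin{lemma}\label{lem:thin}
Suppose that $1\le g\le\ln n$ and that every group has relative size at least $1/\ln n$. Let $J$ be a set of $k$ groups, and let $V_j$ be a group outside $J$. Let $\theta\ge-g$ and $\beta\ge0$, let $h\ge1$ be an integer, and let $t_1\le t_2\le t_1+n\ln^5n$. Put
\[
\zeta=\Big(\frac{12k\beta}{\delta_j}\Big)^h,\qquad
\beta'=\begin{cases}\zeta+n^{-1/4}&\text{if }\zeta>n^{-5},\\0&\text{otherwise.}\end{cases}
\]
Outside an event of probability $n^{-2}$, the following implication holds. If $\Gap\le\frac14\ln^4n$ on $[t_1,t_2]$ and all groups of $J$ are $(\theta,\beta)$-thin on $[t_1,t_2]$, then $V_j$ is $(\theta+(h+1)\delta_j,\,\beta')$-thin on $[t_1+\Lambda,t_2]$.
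\end{lemma}

\subsection{A Property of Every Scheme}
The third lemma says that a scheme must sometimes reject all of its probes of small headroom. It is important that for fixed $A$ the quantity $X(A,B)$ grows only polynomially in $B$.

\begin{lemma}\label{lem:force}
There is a constant $C_1\ge1$ such that the following holds with
\[
X(A,B)=(2+B/A)^{C_1A}.
\]
Take any scheme, condition on a history up to round $t_0$ in which all headrooms are nonnegative, and sort the probe vectors. Let $2\le i\le d$ and $2\le A\le B$, and suppose that $X=X(A,B)\le\frac14\ln n$. Let $E$ be a set of probe vectors with $\mu(E)\ge e^{-A}$, such that $H(\omega_{i-1})\le A$ and $H(\omega_i)\le B$ for all $\omega\in E$.

Call a round \emph{diverted} if its probe vector is in $E$ and none of the positions $1,\dots,i$ is selected. Then, with probability $1-o(1)$, the next $n$ rounds produce an overflow or include at least $ne^{-X}$ diverted rounds.
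\end{lemma}

\section{Upper Bound Analysis}\label{sec:up}
\subsection{Upper Bound when $m$ Is Unknown}
We prove Theorem~\ref{thm:1}(i). Let $p=\lfloor d/(k+1)\rfloor$, so that $q\in\{2p,2p+1\}$. Arrange the groups in blocks.
\begin{itemize}
\item Block $1$ has $2k$ groups if $(k,d)$ is special, and $k+1$ groups otherwise.
\item Blocks $2,\dots,p$ have $k+1$ groups each.
\item If $q=2p+1$, there is a last block $p+1$ with $k$ groups.
\end{itemize}
This uses at most $d$ probes. We ignore any others and write $d$ for the number used; this changes neither $q$ nor $G$.

Each group of block $i\ge2$ has $\lceil n/\ell_{q-2i+2}\rceil$ bins. If $(k,d)$ is not special, the groups of block~$1$ share the remaining bins as evenly as possible. If it is special, put $w=\lceil\sqrt G\,\rceil$. Then block $1$ has $k$ \emph{small} groups of $\lceil n/w\rceil$ bins each, and $k$ \emph{large} groups that share the remaining bins as evenly as possible. In all cases $\delta_j\ge1/\ln n$ for every $j$.

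Let $g=CG$, where the constant $C\ge1$ is chosen at the end. Fix $t^*=m/k$ and consider the window $[t^*-\lfloor n\ln^5n\rfloor,\,t^*]$.

\medskip\noindent{\bf Part A: Starting bounds.}
We apply Lemma~\ref{lem:pot} at the checkpoints $t^*,t^*-n,t^*-2n,\dots$ of the window. As $g=O(\ln\ln n)$, the total failure probability is $(\ln n)^{O(1)}/n$. Loads never decrease, so a score or the gap at any round exceeds its value at the next checkpoint by at most $k$.

First take $b=d$ and $\lambda=1/\ln n$. Then every score is at most $\ln(10dn)/\alpha=O(\ln^2n)$ at the checkpoints. Hence $\Gap=O(\ln^3n)$ throughout the window, as Lemma~\ref{lem:thin} requires.

Next let the first $b$ groups be those of block $1$. Take $\lambda=1/(4w)$ if $(k,d)$ is special, and $\lambda=1/(4k+4)$ otherwise. The hypotheses hold, because the other blocks, if any, have total relative size $O(1/\ell_{q-2})=o(\lambda)$. By Markov's inequality, all groups of block $1$ are $(\theta_0,\beta_0)$-thin on the window, where
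\[
\theta_0=-\frac g{2d},\qquad\beta_0=O\big(e^{-\alpha g/(2d)}\big)\le e^{-\Omega(\sqrt G)}.
\]
In particular $\beta_0=o(1)$, and $\beta_0\le\delta_j^2$ for each group of block $1$.

Below we apply Lemma~\ref{lem:thin} $O(\ln\ln n)$ times, with deterministic parameters. Each application removes $\Lambda$ rounds from the start of the window. So $t^*$ always remains in it, and we no longer mention the interval.

\medskip\noindent{\bf Part B: Inside a block.}
For $i\le p$, define the target $\eta_i=\ell_{q-2i}^{-2}$ if block $i+1$ exists, and $\eta_i=n^{-1/5}$ otherwise. In both cases $\ln\ln(1/\eta_i)=O(\ell_{q-2i+2})$. Suppose that all groups $V_j$ of block $i$ are $(\theta,\beta)$-thin, with $\beta=o(1)$ and $\beta\le\delta_j^2$.

Suppose first that the block is not a special first block. Apply Lemma~\ref{lem:thin} to each of its groups, with $h=5$ and with $J$ the other $k$ groups of the block. We have $\zeta\le(12k\sqrt\beta)^5\le\beta^2/2$, so the block becomes
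\begin{equation}\label{eq:square}
\big(\theta+O(\delta_j),\ \max\{\beta^2,n^{-1/5}\}\big)\text{-thin}.
\end{equation}
After $O(\ell_{q-2i+2})$ repetitions, $\beta\le\eta_i$. The threshold $\theta$ has then risen by $O(1)$ if $i\ge2$, and by $O(\ell_q)=O(G)$ if $i=1$.

For a special first block, apply Lemma~\ref{lem:thin} to the small groups, with $h=w$ and with $J$ the large groups. The small groups become $(\theta+O(1),\,(12k\sqrt\beta)^w+n^{-1/4})$-thin. Then apply it to the large groups, with $h=1$ and with $J$ the small groups. The whole block is now
\[
\big(\theta+O(1),\ \max\{\beta^{w/3},n^{-1/5}\}\big)\text{-thin}.
\]
Since $\ln w=\Theta(\ell_{q+1})$, the target $\eta_1$ is reached after $O(\ell_q/\ell_{q+1})=O(G)$ repetitions.

\medskip\noindent{\bf Part C: From block to block.}
Suppose that block $i<p$ is $(\theta,\eta_i)$-thin. The groups of block $i+1$ satisfy $\eta_i\le\delta_j^2$. Apply Lemma~\ref{lem:thin} to them, with $h=5$ and with $J$ inside block $i$. As in (\ref{eq:square}), they become $(\theta+O(1),\eta_i)$-thin, so Part B applies to block $i+1$. In this way block $p$ reaches its target.

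If $q=2p$, that target is $n^{-1/5}$. Apply Lemma~\ref{lem:thin} to every group of the process, with $h=30$ and with $J$ inside block $p$. Then $\zeta\le n^{-5}$, so all groups become $(\theta+31,0)$-thin.

If $q=2p+1$, the target is $\ln^{-2}n$. Apply Lemma~\ref{lem:thin} to the groups of block $p+1$, with $h=\lceil5\ln n\rceil$ and with $J$ inside block $p$. Here $\zeta\le(12k/\ln n)^h\le n^{-5}$ and $(h+1)\delta_j=O(1)$. So these $k$ groups become $(\theta+O(1),0)$-thin. Using them as $J$, with $\beta=0$ and $h=1$, gives the same for all other groups.

In both cases every score at round $t^*$ is less than $-g/(2d)+O(G)$, and the implicit constant does not depend on $C$. For large enough $C$ all scores are negative, which means that $\Gap(t^*)<g$. The total failure probability is below $n^{-1/2}$. \qed

\subsection{Upper Bound when $m$ Is Known}
We prove Theorem~\ref{thm:2}(i). Since $d\ge2k$, each ball of a round can be given its own two independent probes. So it suffices to treat $k=1$ and $d=2$.

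Split the bins into a group $V_2$ of size $n_2=\lceil n/\ln^{12}n\rceil$ and a group $V_1$ of size $n_1=n-n_2$. Each ball probes one uniform bin of each group. The two groups will take turns: one is levelled exactly, while the other takes the rejected balls.

Let $L=\lceil m/n+1/\ln n\rceil$, and define the planned totals of the groups after $t$ balls by
\[
S_1(t)=Ln_1-\frac{m-t}2,\qquad S_2(t)=t-S_1(t).
\]
Both have slope $1/2$. Let $M_i=2^in\lceil\ln^4n\rceil$, and let $I$ be the least index with $M_I\ge64m^{2/3}n^{1/3}$; note that $I\ge2$. Put $t_i=m-(M_1+\dots+M_i)$ for $0\le i\le I$. Since $m\ge n\ln^{40}n$, we have $m-t_I=O(m/\ln^{13}n)$. Also $S_1(m)\ge m/2$ and $S_2(m)\ge m/(2\ln^{12}n)$. Hence $S_1(t_I)$ and $S_2(t_I)$ are positive integers.

\medskip\noindent{\bf The rule.}
Put the first $S_1(t_I)$ balls into $V_1$ and the next $S_2(t_I)$ balls into $V_2$. Then run phases $i=I,I-1,\dots,1$, where phase $i$ consists of balls $t_i+1,\dots,t_{i-1}$. The \emph{favored} group $V_j$ of phase $i$ is $V_1$ for odd $i$ and $V_2$ for even $i$. A ball goes to its probe in the favored group if the load there is less than $T_i=\lfloor S_j(t_{i-1})/n_j\rfloor$. Otherwise it goes to its other probe.

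\medskip\noindent{\bf Analysis.}
We use the following Chernoff bound. If at most $M$ balls are thrown uniformly into $N\le M$ bins, then every bin receives its mean $\pm(M/N)^{2/3}$, except with probability $2N\exp(-(M/N)^{1/3}/3)$. Over all uses below, these probabilities sum to $n^{-\omega(1)}$.

The \emph{error} of $V_j$ at time $t$ is $\max_{v\in V_j}|n_jx_v(t)-S_j(t)|$. We claim that at the start of phase $i$:
\begin{enumerate}[(a)]
\item the total of each group is within $n$ of its planned total;
\item the favored group has error at most $M_i/8$, and the other group has error at most $M_i/64$.
\end{enumerate}
For $i=I$ the totals are exact, and both errors are at most $m^{2/3}n^{1/3}\le M_I/64$.

Assume the claim for phase $i$. Each bin of the favored group $V_j$ starts with load at most $T_i$, and needs at most $\frac58M_i/n_j$ balls to reach $T_i$. By the Chernoff bound it is probed more often than that. So all these bins end the phase with load exactly $T_i$. The favored group then has error less than $n$, and (a) is preserved.

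The other group receives $M_i/2\pm2n$ balls. Which balls these are depends only on the probes into the favored group, so their destinations are independent and uniform. The error of the other group therefore becomes at most
\[
M_i/64+2n+M_i^{2/3}n^{1/3}\le M_i/16 .
\]
Since $M_{i-1}=M_i/2$, the claim follows for phase $i-1$.

After phase $1$, every bin of $V_1$ has load $T_1=L$. The average load in $V_2$ is then
\[
L-\frac{Ln-m}{n_2}\le L-\frac{n}{n_2\ln n}=L-(1-o(1))\ln^{11}n .
\]
All bins of $V_2$ had equal loads after phase $2$. So each of them ends within $(M_1/n_2)^{2/3}=O(\ln^{32/3}n)$ of this average, and hence below $L$. \qed

\section{Lower Bound on the Gap}\label{sec:lo}
In this section $g$ is an integer with $g\to\infty$ and $g\le\ln\ln n$. Round $t$ is \emph{good} if $\Gap(t)\le g$.

\subsection{Lower Bound at a Known Time}\label{sec:lo1}
Let $K=16dk$. Call $\mu$ \emph{regular} if, with probability at least $3/4$, at least $k$ positions of $\omega$ hold $K$-light bins.

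\begin{lemma}\label{lem:reg}
If $\mu$ is not regular, then each round $t\ge gn$ is good with probability $o(1)$.
\end{lemma}
\begin{proof}
With probability at least $1/4$, the probe vector of a round forces a ball into a $K$-heavy bin. So w.h.p.\ these bins hold at least $t/5$ balls after round $t$. If $t$ is good, they hold at most $(dn/K)(kt/n+g)\le2dkt/K=t/8$.
\end{proof}

From now on we assume that $\mu$ is regular. Fix $t\ge gn$, and use Definition~\ref{def:head} with
\[
t_0=t-gn,\qquad L=\lfloor kt/n+g\rfloor .
\]
Round $t$ is good exactly when there is no overflow by round $t$. So we need only consider histories up to $t_0$ in which all headrooms are nonnegative. As $\sum_vH(v)\le(k+1)gn$, at most $(k+1)gn/D$ bins have headroom above $D$. Consequently, for all $R,D>0$,
\begin{equation}\label{eq:markov}
\mu\big(\text{some probe is $R$-light and has headroom above $D$}\big)\le\frac{(k+1)gR}{D}.
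\end{equation}
Put $D_1=\dots=D_k=8(k+1)Kg$, and let $E_k$ be the set of sorted vectors with $H(\omega_k)\le D_k$. Regularity and (\ref{eq:markov}) give $\mu(E_k)\ge1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:2}(ii)]
Take $t=m/k$ and $g=\lfloor c\ln\ln n\rfloor$, with $c>0$ so small that $X(D_1,D_1)\le\frac14\ln n$. Since $d<2k$, the index $i=d-k+1$ is at most $k$. Apply Lemma~\ref{lem:force} with this $i$, with $E=E_k$ and with $A=B=D_1$. Only $k-1$ positions come after position $i$, so no round can be diverted. Hence there is an overflow with probability $1-o(1)$.
\end{proof}

If all rates are $O(1)$, then by (\ref{eq:markov}) all $d$ headrooms are $O(g)$ with probability at least $1/2$. The same proof then gives a gap of $\Omega(\ln\ln n)$ for every fixed $d$, with a constant that depends on the bound on the rates. So unbounded rates are needed to do better.

\subsection{Lower Bound at Almost All Times}
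A probe of large headroom is typically heavy, by (\ref{eq:markov}). Heavy bins are few, so they cannot be used often. We combine this with Lemma~\ref{lem:force} to bound the headrooms of positions $k+1,k+2,\dots$ one after another.

There are two settings, which differ in the first threshold.
\begin{itemize}
\item In the \emph{general setting} the scheme is arbitrary, and $R_{k+1}=e^{2C_2g}$ for a large constant $C_2$.
\item In the \emph{restricted setting} either $k=1$ or the probes are independent, and $R_{k+1}=g^{10}$.
\end{itemize}
In both settings, define
\begin{equation}\label{eq:rec}
D_j=R_j^2\quad(j\ge k+1),\qquad R_j=\exp\big(2X(D_{j-k-1},D_{j-k})\big)\quad(j\ge k+2).
\end{equation}
The function $X$ increases in both arguments, and $X(D_1,D_2)\ge2^g$. Hence the sequence $D_j$ is nondecreasing, and every $R_j$ is at least $g^{10}$. For $k<j\le d$, let
\[
E_j=\{\omega\in E_{j-1}:H(\omega_j)\le D_j\}.
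\]
These sets are determined by the history up to $t_0$.

\begin{definition}
A round $t\ge g^3n$ is \emph{wasteful} if, for some $k<j\le d$, the $R_j$-heavy bins receive at least $n/\sqrt{R_j}$ balls in the rounds $(t-g^3n,\,t]$. Let $\mathcal G_t$ be the event that $t$ is good and not wasteful.
\end{definition}

\begin{lemma}\label{lem:first}
In both settings, for every $t\ge g^3n$, we have $\Pr\big(\mathcal G_t\text{ and }\mu(E_{k+1})<g^{-4}\big)=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $q_j=\lfloor\frac{j-1}{k+1}\rfloor+\lfloor\frac j{k+1}\rfloor$, so that $q_{d+1}=q$. For $j\le d+1$:
\begin{enumerate}[(a)]
\item $D_j\le\exp^{(q_j)}(O(g^2))$ in the general setting;
\item $D_j\le\exp^{(q_j)}(O(g\ln g))$ in the restricted setting;
\item $D_j\le\exp^{(q_j)}(O(g))$ in the general setting, if $k\ge2$ and $k+1$ does not divide $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}(ii) and (iii)]
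Choose the setting and $g$ as follows, where $c>0$ is a small constant.
\begin{itemize}
\item If $(k,d)$ is not special, use the general setting and $g=\lfloor c\,\ell_q\rfloor$.
\item If $(k,d)$ is special and the restricted setting applies, use it with $g=\lfloor c\,\ell_q/\ell_{q+1}\rfloor$.
\item Otherwise use the general setting and $g=\lfloor c\sqrt{\ell_q}\rfloor$.
\end{itemize}
Parts (c), (b) and (a) of Lemma~\ref{lem:growth}, respectively, give $D_{d+1}\le n$. So every value of $X$ in (\ref{eq:rec}) with $j\le d+1$ is at most $\frac14\ln n$.

By Markov's inequality, it suffices to show that the expected number of good rounds $t\le W$ is $o(W)$. The first $g^3n=o(W)$ rounds can be ignored. By Lemma~\ref{lem:reg} we may assume that $\mu$ is regular.

\medskip\noindent{\bf Part A:} $\Pr(\mathcal G_t)=o(1)$ for every $t\ge g^3n$.

By Lemma~\ref{lem:first}, we may condition on a history up to $t_0$ with $\mu(E_{k+1})\ge g^{-4}$. Suppose first that $\mu(E_j)<\mu(E_{j-1})/4$ for some $k+2\le j\le d$, and take the least such $j$. Then $\mu(E_{j-1})\ge4^{-d}g^{-4}$. Let $E$ consist of the vectors in $E_{j-1}\setminus E_j$ whose positions $j,\dots,d$ all hold $R_j$-heavy bins. On $E_{j-1}\setminus E_j$ these positions have headroom above $R_j^2$, so (\ref{eq:markov}) gives
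\[
\mu(E)\ge\tfrac34\,4^{-d}g^{-4}-(k+1)g/R_j\ge e^{-g}.
\]
Apply Lemma~\ref{lem:force} with $i=j-k$, $A=D_{j-k-1}$ and $B=D_{j-k}$. Only $k-1$ positions lie strictly between $i$ and $j$, so each diverted round puts a ball into an $R_j$-heavy bin. Also $ne^{-X}=n/\sqrt{R_j}$. Thus, with probability $1-o(1)$, there is an overflow or $t$ is wasteful.

If there is no such $j$, then $\mu(E_d)\ge4^{-d}g^{-4}$. Apply Lemma~\ref{lem:force} with $E=E_d$, $i=d-k+1$, $A=D_{d-k}$ and $B=D_{d-k+1}$. No round can be diverted, so there is an overflow with probability $1-o(1)$.

\medskip\noindent{\bf Part B:} At most $O(W/g^2)$ rounds $t\le W$ are both good and wasteful.

Fix $j$. At the last good round up to $W$, the $R_j$-heavy bins hold at most $(dn/R_j)(kW/n+g)\le2dkW/R_j$ balls. Each of these balls arrived in the interval $(t-g^3n,t]$ for at most $g^3n$ values of $t$. So the number of good rounds that are wasteful because of $j$ is at most
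\[
\frac{g^3n\cdot2dkW/R_j}{n/\sqrt{R_j}}=\frac{2dkg^3W}{\sqrt{R_j}}\le\frac{2dkW}{g^2}.
\]
Summing over $j$ proves Part B. Together with Part A, this completes the proof.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:pot}}
Write $\pi_j=k\delta_j$ and $\varepsilon=\sum_{j>b}\delta_j$, and let $a\in\{\alpha,2\alpha\}$. Fix the state before a round, and let $y_1,\dots,y_d$ be the scores of the probes. They are independent, and
\begin{equation}\label{eq:mean}
\sum_j\E y_j=\frac1n\sum_v\Big(x_v-\frac{kt}n-g\Big)=-g .
\end{equation}
Define
\[
Y^+=\sum_{j\le b}e^{ay_j},\quad Y^-=\sum_{j\le d}e^{-ay_j},\quad\Phi=\E Y^+,\quad\Psi=\E Y^-,\quad\Gamma=\Phi\Psi .
\]
Then $\Gamma\ge\E e^{ay_1}\,\E e^{-ay_1}\ge1$. We have to bound $\Phi$ for $a=\alpha$.

\medskip\noindent{\bf One round.}
Let $S$ be the set of selected positions. Every score in $V_j$ falls by $\pi_j/n$. If $j\in S$, the probed score also rises by $\delta_j$. Since $\delta_j/n_j=1/n$,
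\begin{align*}
\Delta\Phi&=\frac an\Big(\sum_{j\in S,\,j\le b}e^{ay_j}-\sum_{j\le b}\pi_j\E e^{ay_j}\Big)+O\Big(\frac{a^2}n\Big)(\Phi+Y^+),\\
\Delta\Psi&=\frac an\Big(\sum_{j\le d}\pi_j\E e^{-ay_j}-\sum_{j\in S}e^{-ay_j}\Big)+O\Big(\frac{a^2}n\Big)(\Psi+Y^-).
\end{align*}
For every increasing $f$, the indicator vector of $S$ minimizes $\sum_jp_jf(y_j)$ over all $p\in[0,1]^d$ with $\sum_jp_j=k$. We make two comparisons.
\begin{itemize}
\item For $f(y)=-e^{-ay}$, start from $p=\pi$ and move mass $\lambda$ from a coordinate $j\le b$ to any other coordinate.
\item For $f(y)=e^{ay}$, start from $p_j=\pi_j/(1-\varepsilon)$ for $j\le b$ and $p_j=0$ for $j>b$. Move mass $\lambda$ between two of the first $b$ coordinates, all of which lie in $[\lambda,1-\lambda]$.
\end{itemize}
Both moves stay in $[0,1]^d$ and may be chosen depending on $y$. With
\[
Q^+=\E\max_{i,j\le b}\big(e^{ay_i}-e^{ay_j}\big),\qquad Q^-=\E\max_{i\le d,\,j\le b}\big(e^{-ay_i}-e^{-ay_j}\big),
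\]
we obtain
\[
\E\Delta\Phi\le-\frac{a\lambda}nQ^++O\Big(\frac{a^2+a\varepsilon}n\Big)\Phi,\qquad
\E\Delta\Psi\le-\frac{a\lambda}nQ^-+O\Big(\frac{a^2}n\Big)\Psi .
\]
By independence $\E[Y^+Y^-]\le\Gamma+d$, so $\E|\Delta\Phi\,\Delta\Psi|=O(a^2/n^2)\Gamma$. Therefore
\begin{equation}\label{eq:drift0}
\E\Delta\Gamma\le-\frac{a\lambda}n\big(\Psi Q^++\Phi Q^-\big)+O\Big(\frac{a^2+a\varepsilon}n\Big)\Gamma .
\end{equation}

\medskip\noindent{\bf The drift.}
Let $M$ be a median of $y_1$, and let $y_1'$ be an independent copy of $y_1$. For $2\le i\le b$ we have $\E(e^{ay_i}-e^{ay_1'})_+\le Q^+$. For $i=1$ the bound $2Q^+$ follows by adding and subtracting $e^{ay_2}$. As $\Pr(y_1'\le M)\ge1/2$, we get $\E e^{ay_i}\le e^{aM}+4Q^+$ for all $i\le b$. In the same way, $\E e^{-ay_i}\le e^{-aM}+4Q^-$ for all $i\le d$.

If $Q^+\le\Phi/(8d)$ and $Q^-\le\Psi/(8d)$, it follows that $\Phi\le2de^{aM}$ and $\Psi\le2de^{-aM}$, so $\Gamma\le4d^2$. Hence in all cases $\Psi Q^++\Phi Q^-\ge(\Gamma-4d^2)/(8d)$. Since $a+\varepsilon\le3c_0\lambda$, for small $c_0$ inequality (\ref{eq:drift0}) gives
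\begin{equation}\label{eq:drift}
\E\Delta\Gamma\le-\gamma(\Gamma-8d^2),\qquad\text{where }\gamma=\frac{a\lambda}{16dn}.
\end{equation}
Initially all scores lie in $[-g,0]$, so $\Gamma(0)\le d^2e^{ag}$.

\medskip\noindent{\bf Concentration.}
From now on $a=\alpha$, and a tilde marks the quantities with $a=2\alpha$. By (\ref{eq:drift}), the unconditional mean of $\tilde\Gamma(r)$ is $O(e^g)$ for every round $r$.

No score changes by more than $1$ in a round, so $|\Delta\Psi|=O(\Psi)$. The formulas above then give
\[
|\Delta\Gamma|=O(\alpha/n)\big(\Gamma+\Psi Y^++\Phi Y^-\big).
\]
By Cauchy--Schwarz, $\Phi^2\le\E(Y^+)^2\le d\tilde\Phi$ and $\Psi^2\le\E(Y^-)^2\le d\tilde\Psi$. So, given the state, $\E(\Delta\Gamma)^2=O(\alpha^2/n^2)\tilde\Gamma$.

Let $\xi_r$ be $\Gamma(r)$ minus its conditional mean given the first $r-1$ rounds. Iterating (\ref{eq:drift}) gives
\[
\Gamma(t)\le8d^2+(1-\gamma)^t\,\Gamma(0)+\sum_{r\le t}(1-\gamma)^{t-r}\xi_r .
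\]
The second term is at most $d^2$, because $\gamma t\ge\alpha g$. The $\xi_r$ are orthogonal, so the last sum has second moment $O(\alpha^2e^g/(n^2\gamma))=O(e^g/n)$. By Chebyshev's inequality, $\Gamma(t)\le10d^2$ with probability $1-O(e^g/n)$. Finally, (\ref{eq:mean}) and Jensen's inequality give $\Psi\ge de^{\alpha g/d}$, so $\Phi\le10de^{-\alpha g/d}$. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}
We may assume that $12k\beta\le\delta_j$, since otherwise $\beta'>1$. A bin of $V_j$ with score at least $\theta$ can receive a ball only if some probe into $J$ also has score at least $\theta$. When the groups of $J$ are thin, this event has conditional probability at most $k\beta$, and it is independent of the probe into $V_j$.

Using extra coins, we can therefore \emph{mark} each round with probability exactly $k\beta$, independently of the past and of the probe into $V_j$. We do this so that the round is marked whenever the groups of $J$ are thin before it and the event occurs. The pairs (mark, probe into $V_j$) of different rounds are then independent.

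Assume the hypotheses of the implication. Let $t\in[t_1+\Lambda,t_2]$ and $v\in V_j$, put $z(r)=(s_v(r)-\theta)/\delta_j$, and suppose that $z(t)\ge h+1$. In each round $z$ falls by $k/n$, and it rises by $1$ if $v$ receives a ball. We claim that
\begin{equation}\label{eq:witness}
\text{for some $u\le\Lambda$, at least $h+\frac u{2n}$ of the rounds $(t-u,t]$ are marked and probe $v$.}
\end{equation}
If $z(r)<0$ for some $r\in[t-\Lambda,t)$, take the last such $r$. Then $z(r+1)<1$, and all later balls of $v$ up to round $t$ come in marked rounds. So $u=t-r-1$ works. Otherwise $u=\Lambda$ works, since $z(t-\Lambda)\le\frac14\ln^4n+g\ln n\le\Lambda/(2n)$.

If (\ref{eq:witness}) holds, put $l=\lfloor u/(2n)\rfloor$. Then at least $h+l$ of the last $\min\{2n(l+1),\Lambda\}$ rounds are marked and probe $v$. Since $l+1\le h+l$, the probability of (\ref{eq:witness}) is at most
\[
\sum_{l\ge0}\frac{\big(2(l+1)k\beta/\delta_j\big)^{h+l}}{(h+l)!}\le\sum_{l\ge0}\Big(\frac{2ek\beta}{\delta_j}\Big)^{h+l}\le\zeta .
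\]
If $\zeta\le n^{-5}$, a union bound over $v$ and $t$ finishes the proof.

Otherwise, fix $t$. The number of bins satisfying (\ref{eq:witness}) is a function of $\Lambda$ independent pairs, and each pair changes it by at most $1$. By McDiarmid's inequality, it exceeds $(\zeta+n^{-1/4})n_j$ with probability at most $\exp(-n^{1/3})$. A union bound over $t$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:force}}
Let $Y=(2+B/A)^A$, so that $X=Y^{C_1}$. We have $Y\ge2^A$, and $Y\ge B$ by Bernoulli's inequality. In particular $B\le\ln n$. Divide the $n$ rounds into phases of $\tau=\lfloor n/(2dB)\rfloor\ge n/(4dB)$ rounds, and put $z=\ln(64d^3B^2)$.

We maintain a shrinking set $F\subseteq E$, starting from $F=E$. For $j\le i$, let $\kappa_j(F)$ be $\mu(F)$ divided by the number of bins that occur at position $j$ in $F$. Clearly $n\kappa_j(F)\ge\mu(F)$. We stop as soon as the conclusion of the lemma holds. We will check below that $z\le X/2$, and that $\mu(F)\ge e^{-X/2}$ until we stop. Consequently
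\begin{equation}\label{eq:many}
\tau\mu(F)/8\ge ne^{-X}\ge n^{3/4}.
\end{equation}

\medskip\noindent{\bf One phase.}
Call a bin $v$ \emph{weak at $j$} if $\mu(\omega\in F,\ \omega_j=v)<\kappa_j(F)/(2d)$. Call $\omega\in F$ \emph{strong} if there is no $j\le i$ such that $\omega_j$ is weak at $j$. The strong vectors have measure at least $\mu(F)/2$. By (\ref{eq:many}) and a Chernoff bound, at least $\tau\mu(F)/4$ rounds of the phase draw a strong vector, except with probability $e^{-\Omega(n^{3/4})}$.

If half of these rounds are diverted, we stop, by (\ref{eq:many}). Otherwise some position $j\le i$ is selected in at least $\tau\mu(F)/(8d)$ of them. Let $U$ be the set of bins that receive these balls. Unless there is an overflow, each receives at most $B$ of them, so $|U|\ge\tau\mu(F)/(8dB)$.

Replace $F$ by $F'=\{\omega\in F:\omega_j\in U\}$, and call this a \emph{step at $j$}. No bin of $U$ is weak at $j$, so $\mu(F')\ge|U|\kappa_j(F)/(2d)$. This gives
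\begin{equation}\label{eq:step}
\kappa_j(F')\ge\frac{\kappa_j(F)}{2d},\qquad\mu(F')\ge e^{-z}\cdot n\kappa_j(F)\cdot\mu(F).
\end{equation}

\medskip\noindent{\bf The number of steps.}
For every $\omega$ in the current set, bin $\omega_j$ has received a ball in each step at $j$. So without an overflow there are at most $A$ steps at each $j<i$, and at most $B$ steps at $i$. Hence we stop within $dB+1\le2dB$ phases, and the total failure probability is $o(1)$.

\medskip\noindent{\bf The measure of $F$.}
Consider a run of $r$ consecutive steps at the same position $j$, starting with $\mu(F)\ge e^{-y}$ for some $y\ge z$. By (\ref{eq:step}), after $l$ of these steps we have $n\kappa_j\ge e^{-y}(2d)^{-l}\ge e^{-(l+1)y}$. The next step then multiplies the measure by at least $e^{-(l+2)y}$. So after the run, $\mu(F)\ge e^{-(r+1)^2y}$.

Treat each step at a position $j<i$ as a run of length one. There are at most $(d-1)A$ of these. They split the steps at $i$ into at most $dA$ runs, of total length at most $B$. Add empty runs at $i$ until there are $\lceil dA\rceil$ of them, and use the AM--GM inequality. Starting from $y=A+z$, we find that until we stop,
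\[
\ln\frac1{\mu(F)}\le(A+z)\,4^{dA}\,(1+B/A)^{4dA}\le Y^{O(1)}.
\]
For large $C_1$ the right side is at most $X/2$, and it also bounds $z$. \qed

\subsection{Proof of Lemma~\ref{lem:first}}
Write $R=R_{k+1}$. The words heavy and light refer to this threshold.

\medskip\noindent{\bf The general setting.}
Condition on a history up to $t_0$ with nonnegative headrooms and $\mu(E_{k+1})<g^{-4}$. Let $E$ consist of the vectors in $E_k$ whose positions $k+1,\dots,d$ are all heavy. By (\ref{eq:markov}), $\mu(E)\ge1/2-g^{-4}-(k+1)g/R\ge1/4$. In a round with $\omega\in E$, either position $1$ is selected or a heavy bin receives a ball.

Let $Z_v$ count the rounds of $(t_0,t]$ with $\omega\in E$ and $\omega_1=v$. If $t$ is good, heavy bins receive at least $Z=\sum_v(Z_v-D_1)_+$ balls in these rounds. Each $Z_v$ is binomial with $gn$ trials, and the success probabilities sum to at least $1/4$. The mean of an increasing convex function of a binomial variable is increasing and convex in the success probability. By Jensen's inequality and $D_1=O(g)$,
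\[
\E Z\ge n\Pr\Big(\mathrm{Bin}\big(gn,\tfrac1{4n}\big)=D_1+1\Big)\ge n\Big(\frac{g}{4(D_1+1)}\Big)^{D_1+1}e^{-g}\ge2ne^{-C_2g}
\]
for large $C_2$. Since $g\le\ln\ln n$, McDiarmid's inequality gives $Z\ge ne^{-C_2g}=n/\sqrt R$ with probability $1-o(1)$. In that case $\mathcal G_t$ fails.

\medskip\noindent{\bf The restricted setting.}
Call a bin \emph{ordinary} if its rate lies in $[1/4,K]$. By regularity the $K$-light bins have total rate at least $3n/4$, so at least $n/(2K)$ bins are ordinary. Call a probe vector \emph{flexible} if at least $k+1$ of its positions are light. Call an ordinary bin \emph{rigid} if the flexible vectors containing it have measure at most $1/(g^3n)$. These notions do not depend on the history.

\smallskip\noindent\emph{Case 1: at least $n/(4K)$ bins are rigid.}
We show that $\Pr(\mathcal G_t)=o(1)$. Condition on the history up to round $t'=t-g^3n$. For a rigid bin $v$, let $Z_v$ be the number of its probes in $(t',t]$, let $r_v$ be the number of these that are not selected, and put $c_v=L-x_v(t')$.

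The variable $Z_v$ is a sum of independent variables with values in $[0,d]$, and its variance is $\Theta(g^3)$. By the Berry--Esseen theorem, $\E|Z_v-c_v|=\Omega(g^{3/2})$, whatever the value of $c_v$. By McDiarmid's inequality, w.h.p.
\[
\sum_{v\text{ rigid}}|Z_v-c_v|=\Omega(g^{3/2}n).
\]
Now $Z_v-c_v=r_v-(L-x_v(t))$. If $t$ is good, the numbers $L-x_v(t)$ are nonnegative and sum to at most $gn$. So $\Omega(g^{3/2}n)$ rounds reject a probe of a rigid bin.

W.h.p.\ at most $2n$ rounds of $(t',t]$ draw a flexible vector containing a rigid bin. In every other rejecting round, at most $k$ positions are light and one of them is rejected, so a heavy bin receives a ball. Hence $t$ is wasteful.

\smallskip\noindent\emph{Case 2: at least $n/(4K)$ ordinary bins are not rigid.}
We show that $\mu(E_{k+1})\ge g^{-4}$ whenever all headrooms are nonnegative. At most $n/(8K)$ bins have headroom above $D_1$. So the flexible vectors that contain a bin of headroom at most $D_1$ have measure at least $1/(8dKg^3)$. By (\ref{eq:markov}), outside a set of measure $O(g^{-9})$, every light probe has headroom at most $D_{k+1}=g^{20}$. For $k=1$ this already gives $\mu(E_2)=\Omega(g^{-3})$.

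Now let the probes be independent, and use the original, unsorted positions. Since $\mu(E_k)\ge1/2$, there is a set $J$ of $k$ positions that all have headroom at most $D_1$ with probability at least $2^{-d-1}$. A flexible vector has a light position outside $J$. Hence some position outside $J$ has headroom at most $D_{k+1}$ with probability $\Omega(g^{-3})$. By independence, $\mu(E_{k+1})=\Omega(g^{-3})$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}
For $j\le k+1$ the bounds hold by definition. For $j\ge k+2$, (\ref{eq:rec}) gives
\[
\ln\ln D_j=O\Big(D_{j-k-1}\ln\big(2+D_{j-k}/D_{j-k-1}\big)\Big).
\]
This is $O(g)$ for $k+2\le j\le2k$, and $O(g\ln D_{k+1})$ for $j=2k+1$. Since $q_j=2$ in this range, all three bounds hold for $j\le2k+1$.

Let $j\ge2k+2$, and put $r=q_j-2\ge1$. Then $q_{j-k-1}=r$, $q_{j-k}\le r+1$, and
\[
\ln\ln D_j=O(D_{j-k-1}\cdot\ln D_{j-k}).
\]
Since $r\ge1$, if both factors are at most $\exp^{(r)}(O(x))$ for some $x\ge1$, then so is the right side. This proves (a) and (b) by induction.

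For (c), note that $j-k-1\equiv j\pmod{k+1}$, so the induction hypothesis applies to the first factor. It also applies to the second, unless $j-k\equiv k\pmod{k+1}$. In that case $q_{j-k}=r$, because $k\ge2$. Part (a) then gives $\ln D_{j-k}\le\exp^{(r-1)}(O(g^2))\le\exp^{(r)}(g)$. \qed

\section{Conclusion and Future Work}\label{sec:con}
Under heavy load, a fixed number of non-adaptive probes can achieve a gap far below $\ln\ln n$. The optimal long-run gap is governed by an iterated logarithm, whose depth is an explicit function of $k$ and $d$. At a known and sufficiently late time, the gap is less than $2$ once $d\ge2k$.

One case is not settled up to a constant factor. For $k\ge2$, $k+1$ dividing $d+2$, and correlated probes, we have shown only that the optimum lies between $\Omega(\sqrt{\ell_q})$ and $O(\ell_q/\ell_{q+1})$.

Several other questions remain. Our constants depend on $d$, and bounds uniform in $d$ would tell whether about $\log^*n$ probes per ball are necessary and sufficient for a constant long-run gap. We have not optimized the conditions $m\ge n\ln^6n$ and $m\ge n\ln^{40}n$, and the transition from V\"ocking's regime $m=n$ is open. Finally, we do not know the optimal gap for rules that see only the probed bins and do not know the number of balls.

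\end{document}
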